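# Converse Theorems and Size Bounds for Event-Triggered Co-Design Based on Difference-Algebraic Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time rational system has infinitely many difference-algebraic representations (DARs), and the outcome of an event-triggered co-design depends on the one chosen. This paper determines what the co-design condition of Casas et al. (2026) achieves when that choice is free. A quadratic function is certified by some DAR if and only if it is an exponential control Lyapunov function, with linearly bounded inputs, on the domain of validity. Constant gains suffice. If this property holds on the domain enlarged by a factor $1+\rho$, then $O(\log(2/\rho))$ nonlinearities suffice for fixed dimensions, degree and domain. For constant gains this order is optimal in the worst case, and polynomial nonlinearities can require a power of $1/\rho$. Finally, for a given feedback and Lyapunov function, the exact Lyapunov decrease is the least upper bound of the certifiable trigger functions. It is reached within $\varepsilon$ with $O(\log(1/\varepsilon))$ nonlinearities, which is optimal whenever the Lyapunov function increases somewhere outside the domain.

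## 1. Introduction

Event-triggered control (ETC) saves communication by transmitting only when a trigger function calls for it. Dynamic mechanisms add an internal variable that stores unused Lyapunov decrease (Girard, 2015). For rational plants, the controller and the trigger can be designed together by linear matrix inequalities (LMIs), once the nonlinear terms are collected in a vector $\pi$ defined by an algebraic equation. Moreira et al. (2020) do this in continuous time. Casas et al. (2026) treat discrete time through a difference-algebraic representation (DAR), and let both the controller and the trigger depend on $\pi$.

These conditions are sufficient, and they start from a representation chosen by the designer. The same holds for the linear-fractional method of El Ghaoui and Scorletti (1996). Trofino and Dezuo (2014) reduce the resulting conservatism with annihilators, and Cai and Zardini (2026) optimize the representation of a quadratized polynomial system. Huang and Lu (1996) observed that a suitable state-dependent factorization can be lossless in optimal control. Bliman (2004) obtained asymptotically exact LMIs for robust linear stability by lifting. None of these works characterizes what DARs can certify, or how large they must be.

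Related questions have been studied in algebra. Grinshpan et al. (2015) construct contractive realizations on complex domains from a Positivstellensatz, under an Agler-norm hypothesis and without size bounds. Klep et al. (2017) characterize the noncommutative rational functions realized by pencils with constant positive real part. Polynomial positivity certificates on a box can need a degree that grows as a power of the inverse margin (Baldi and Slot, 2024; optimal rates are in Blomenhofer et al., 2026). Zhao and Gan (2026) build polynomial certificates with the rational approximation of Newman (1964), which is also used below.

In the scheme of Casas et al., the DAR determines the available controllers and triggers as well as the stability certificate. It is therefore natural to ask what the scheme achieves over all DARs of a plant. This paper provides: (I) a characterization of the quadratic Lyapunov functions and ellipsoidal regions of attraction that can be certified; (II) a logarithmic bound on the dimension of $\pi$, of optimal worst-case order for constant gains; (III) the least upper bound of the certifiable trigger functions and the cost of approaching it, of optimal order when the Lyapunov function increases somewhere outside the domain.

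Section 2 formulates the problem and Section 3 contains the results. Section 4 gives two examples, and Section 5 concludes.

**Notation.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and $\operatorname{He}M=M+M^\top$. Tuples of vectors are stacked as columns. A rational matrix function is *regular* on a set if the reduced denominators of its entries do not vanish there. Its *degree* is the largest degree of these numerators and denominators. Throughout, $V(x)=x^\top Px$ with $P>0$.

## 2. Problem formulation

Consider the plant
$$x_+=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad f(0)=0. \tag{1}$$
The scheduling variables form an affine map $z:\mathbb R^n\to\mathbb R^r$. Their bounds define a box $\mathcal Z$ with $z(0)$ in its interior. The domain of validity $\mathcal D=\{x:z(x)\in\mathcal Z\}$ is compact, and $f,g$ are regular on it, of degree at most $d$. Every compact polytope with the origin in its interior has this form. Since $z$ is injective, affine functions of $x$ can be written as affine functions of $z$.

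Write $\mathcal Z=\{z:\ell_j(z)\ge0,\ j\le 2r\}$, where the $\ell_j$ are affine and $\ell_j(z(0))=1$. Let $\bar\ell$ be their largest value on $\mathcal Z$. For $0<\rho\le1$, set
$$\mathcal D_\rho=(1+\rho)\mathcal D=\{x:\ell_j(z(x))+\rho\ge0,\ j\le2r\}.$$

A DAR of *size* $p$ is a system
$$x_+=A_1x+A_2\pi+A_3u,\qquad 0=\Omega_1x+\Omega_2\pi+\Omega_3u,\qquad \pi\in\mathbb R^p. \tag{2}$$
Its matrices are affine in $z$, the matrix $\Omega_2$ is invertible on $\mathcal D$, and eliminating $\pi$ gives (1).

Casas et al. apply $u=K(\hat x)\hat x+L(\hat x)\hat\pi$. Hats denote the last transmitted values, and the gains are multi-affine in $z$. Put $e=\hat x-x$, $\delta=\hat\pi-\pi$ and $\zeta=(x,\pi,e,\delta)$. Let $\varphi_1,\varphi_2$ be the right-hand sides of (2) with $u$ replaced by $\bar u=K(x)(x+e)+L(x)(\pi+\delta)$, and let $\xi_1=A_3(u-\bar u)$ and $\xi_2=\Omega_3(u-\bar u)$. The trigger function is $\Gamma=Q(\zeta)-\xi$, where
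$$Q(\zeta)=x^\top Q_xx+\pi^\top Q_\pi\pi-e^\top Q_ee-\delta^\top Q_\delta\delta,$$
$$\xi=2\varphi_1^\top P\xi_1+\xi_1^\top P\xi_1+2\pi^\top Z\xi_2 .$$
A transmission occurs when $\eta+\theta\Gamma<0$. Here $\eta_+=(1-\lambda)\eta+\Gamma$, with $\eta_0\ge0$, $0<\lambda<1$ and $\theta>1/(1-\lambda)$.

Freezing all matrices at a value $z$ gives the quadratic form
$$\Psi_z(\zeta)=V(\varphi_1)-V(x)+2\pi^\top Z\varphi_2+Q(\zeta). \tag{3}$$
The LMI matrices $\Phi_{\mathbf{ij}}$ of Casas et al. (2026, Theorem 1) come from (3) by congruence and Schur complements. They are affine in $X=P^{-1}$ and the other transformed variables. Two notions of feasibility will be used.

- A *design* consists of a DAR, gains, a matrix $Z$ and positive definite matrices $P,Q_x,Q_\pi,Q_e,Q_\delta$ such that $\Psi_z$ is negative definite for all $z\in z(\mathcal D)$. This is the property on which the stability proof of Casas et al. rests.
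- A *vertex design* is a design with constant gains such that $\Psi_z$ is negative definite for all $z\in\mathcal Z$. Then every $\Phi_{\mathbf{ij}}$ is negative definite, so the summed LMIs hold, and $\xi\equiv0$.

The remaining LMIs of that theorem say that $\mathcal E=\{V\le1\}$ lies in $\mathcal D$. They do not involve the DAR.

Put $\Omega_K=\Omega_1+\Omega_3K$ and $\Omega_L=\Omega_2+\Omega_3L$. In a design, $\operatorname{He}(Z\Omega_L)<0$, so $\Omega_L$ is invertible on $\mathcal D$. At a transmission, $\pi$ and $u$ therefore equal
$$\pi^\circ(x)=-\Omega_L^{-1}\Omega_Kx,\qquad \kappa(x)=Kx+L\pi^\circ(x). \tag{4}$$
The held input is $\kappa(\hat x)$, so $\Gamma$ is a function of $(x,\hat x)\in\mathcal D^2$. Since $x_+=\varphi_1+\xi_1$ and $\varphi_2+\xi_2=0$, we have $V(x_+)-V(x)+\Gamma=\Psi_{z(x)}(\zeta)$. Hence
$$\Gamma(x,\hat x)\le\Gamma^*(x,\hat x):=V(x)-V\big(f(x)+g(x)\kappa(\hat x)\big). \tag{5}$$

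Call $V$ a *control Lyapunov function* (CLF) on a set if $f,g$ are regular there and there are $c,c'>0$ such that each $x$ in the set admits an input $u$ with
$$|u|\le c'|x|,\qquad V(f(x)+g(x)u)\le(1-c)V(x). \tag{6}$$
A regular feedback that satisfies (6) is called *admissible*.

The problem is to determine which $P$ occur in a design, how tight (5) can be made, and what size is needed in each case.

## 3. Main results

The first subsection realizes positive rational functions by affine matrices that are positive on $\mathcal Z$. The second turns these realizations into designs. The last two treat the minimal size and the trigger function.

### 3.1 Realization of positive rational functions

A *pencil* is a square matrix that is affine in $z$. A pencil $\Omega$ is *definite* if $\operatorname{He}\Omega>0$ on $\mathcal Z$, and *stable* if $Z\Omega$ is definite for some constant $Z$. For matrix functions on $\mathcal D$, write:

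- $T\in\mathcal S(N)$ if $T=C\Omega^{-1}B$, with $B,C$ constant and $\Omega$ a stable pencil of size at most $N$;
- $H\in\mathcal P(N)$ if $H=\mathcal N_{11}-\mathcal N_{12}\mathcal N_{22}^{-1}\mathcal N_{21}$ for a pencil $\mathcal N$ of size at most $N$, with $\operatorname{He}\mathcal N\ge0$ on $\mathcal Z$ and $\mathcal N_{22}$ stable or empty.

**Lemma 1.**

(a) Affine scalar functions lie in $\mathcal S(2)$. The class $\mathcal S$ is closed under sums, products and forming block matrices, and sizes add.

(b) The class $\mathcal P$ is closed under nonnegative combinations and direct sums, and sizes add.

(c) If $H\in\mathcal P(N)$ and $T\in\mathcal S(N')$ has $k$ columns, then $T^\top HT\in\mathcal P(k+N+2N')$.

(d) If $H-\gamma I\in\mathcal P(N)$ with $\gamma>0$, then $H$ is the Schur complement of a definite pencil of size at most $N$, and $H^{-1}\in\mathcal S(N)$.

*Proof.* Suppose $Z_1\Omega'$ and $Z_2\Omega''$ are definite. Any pencil $\left[\begin{smallmatrix}\Omega'&0\\ W&\Omega''\end{smallmatrix}\right]$ is then stable, with multiplier $\operatorname{diag}(Z_1,\epsilon Z_2)$ for small $\epsilon>0$. Also, if $Z\Omega$ is definite, so is $Z^{-1}\Omega^\top$, by congruence.

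(a) An affine function $a$ is an entry of $\left[\begin{smallmatrix}1&0\\-a&1\end{smallmatrix}\right]^{-1}$. Sums and block matrices use block diagonal pencils. Products use the triangular pencil above with $W=-B''C'$.

(b) For a sum, add the leading blocks and keep the two internal blocks separate. The other cases are immediate.

(c) Take the pencil
$$\begin{bmatrix}0&0&0&B^\top\\ 0&C^\top\mathcal N_{11}C&C^\top\mathcal N_{12}&-\Omega^\top\\ 0&\mathcal N_{21}C&\mathcal N_{22}&0\\ -B&\Omega&0&0\end{bmatrix}.$$
The blocks $B$ and $\Omega$ cancel in its symmetric part, which is therefore positive semidefinite. Eliminating the last three block variables gives $T^\top HT$. With its block rows reversed, the internal block is triangular with diagonal $\Omega,\mathcal N_{22},-\Omega^\top$, so it is stable.

(d) Add $\gamma I$ to $\mathcal N_{11}$, and multiply the second block row by $I+\epsilon Z$, where $Z\mathcal N_{22}$ is definite. For small $\epsilon>0$ the Schur complement is $H$. The quadratic form of the new pencil at $(v,y)$ is at least
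$$\gamma|v|^2+\epsilon y^\top Z(\mathcal N_{21}v+\mathcal N_{22}y),$$
which is positive definite on $\mathcal Z$ for small $\epsilon$. The leading block of the inverse pencil is $H^{-1}$. ∎

Taking $H$ constant in (c) shows that $T^\top T\in\mathcal P$ for $T\in\mathcal S$. For square $T$, it also gives $T-T^\top=\left[\begin{smallmatrix}I\\T\end{smallmatrix}\right]^\top\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]\left[\begin{smallmatrix}I\\T\end{smallmatrix}\right]\in\mathcal P$.

Two known results are needed.

- *Lukács' theorem* (Szegő, 1975, Theorem 1.21.1). A polynomial in $a$ of degree at most $2N+1$ that is nonnegative on $[\alpha,\alpha']$ equals $(a-\alpha)s_1^2+(\alpha'-a)s_2^2$, with $\deg s_i\le N$.
- *The effective Krivine–Stengle Positivstellensatz* (Lombardi et al., 2020, Theorem 1.4.2). If polynomial inequalities $h_1\ge0,\dots,h_s\ge0$ have no solution in $\mathbb R^n$, then $-1$ is a sum of terms, each a square times a product of some of the $h_i$. The degrees of the terms are bounded by a function of $n$, $s$ and $\max\deg h_i$ only.

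**Lemma 2.** Let $T$ be regular on $\mathcal D_\rho$, of degree at most $d$, with at most $k$ rows and columns. Then $T\in\mathcal S(C\log(2/\rho))$. If $T$ is symmetric and positive definite on $\mathcal D_\rho$, then also $T\in\mathcal P(C\log(2/\rho))$. The constant $C$ depends only on $n,r,\bar\ell,k,d$.

*Proof.* Put $\Lambda=\log(2/\rho)$. "Bounded" means bounded in terms of $n,r,\bar\ell,k,d$.

*Step 1: one variable.* Let $\psi=s/q$ be univariate, of degree $N$, with no pole in $[0,\bar\ell]$. Each real linear factor of $q$, evaluated at $\ell_j$, is a stable $1\times1$ pencil. The reciprocal of a factor $(a-\alpha)^2+\beta^2$ with $\beta>0$ is a multiple of an entry of the inverse of the definite pencil $\left[\begin{smallmatrix}\beta&a-\alpha\\ \alpha-a&\beta\end{smallmatrix}\right]$. With Horner's rule for $s$, this gives $\psi(\ell_j)\in\mathcal S(O(N+1))$.

If moreover $\psi\ge0$ on $[0,\bar\ell]$, Lukács' theorem applied to $sq$ gives $\psi=a(s_1/q)^2+(\bar\ell-a)(s_2/q)^2$. Hence $\psi(\ell_j)\in\mathcal P(O(N+1))$.

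*Step 2: products of constraints.* We show that $\prod_{j\in J}(\ell_j+\rho)\in\mathcal P(O(\Lambda))$ for every $J\subseteq\{1,\dots,2r\}$. Following Newman (1964), let
$$\omega(s)=\prod_i(2^i+s)^h=\omega_0(s^2)+s\,\omega_1(s^2),$$
where $i$ runs over the $O(\Lambda)$ integers with $\sqrt\rho/2\le2^i\le(\bar\ell+1)^{1/2}$. The polynomials $\omega_0,\omega_1$ are positive on $(0,\infty)$.

For $s=\sqrt{a+\rho}$ with $a\in[0,\bar\ell]$, some $2^i$ lies in $[s/2,s]$, so $|\omega(-s)/\omega(s)|\le3^{-h}$. The function $R(a)=\omega_0(a+\rho)/\omega_1(a+\rho)$ satisfies
$$\frac{s}{R(a)}=\frac{\omega(s)-\omega(-s)}{\omega(s)+\omega(-s)}.$$
Put $\vartheta=2^{1/(2r)}-1$. For a suitable $h$ depending only on $r$, it follows that
$$a+\rho=R(a)^2\big(1+\vartheta\psi(a)\big),\qquad|\psi|\le1\ \text{ on }[0,\bar\ell].$$
Here $R$ and $\psi$ are rational, of degree $O(\Lambda)$, with no poles in $[0,\bar\ell]$.

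Write $\psi_j=\psi(\ell_j)$ and $\psi_I=\prod_{j\in I}\psi_j$. By Step 1, $R(\ell_j),\psi_j\in\mathcal S$ and $1-\psi_j^2\in\mathcal P$, with sizes $O(\Lambda)$. Apply Lemma 1 successively to the identities
$$1-\psi_I^2\psi_j^2=(1-\psi_I^2)+\psi_I^2(1-\psi_j^2),\qquad 2(1+\psi_I)=(1+\psi_I)^2+(1-\psi_I^2),$$
$$\prod_{j\in J}(1+\vartheta\psi_j)=2-(1+\vartheta)^{|J|}+\sum_{\emptyset\ne I\subseteq J}\vartheta^{|I|}(1+\psi_I).$$
The constant $2-(1+\vartheta)^{|J|}$ is nonnegative, so the last product lies in $\mathcal P(O(\Lambda))$. Multiplying by $\prod_{j\in J}R(\ell_j)^2$ proves the claim.

*Step 3: scalar functions.* Let $\mathcal T$ be the set of sums $\sum_J\sigma_J\prod_{j\in J}(\ell_j+\rho)$ in which the $\sigma_J$ are sums of squares of polynomials. This set is closed under products. If the $\sigma_J$ have bounded degree, boundedly many squares suffice, so the sum lies in $\mathcal P(O(\Lambda))$ by Step 2.

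Let $q$ be a polynomial of bounded degree that is positive on $\mathcal D_\rho$. The inequalities $\ell_j+\rho\ge0$ and $-q\ge0$ have no common solution. The Positivstellensatz gives $\sigma q=1+\sigma'$, where $\sigma,\sigma'\in\mathcal T$ have representations of bounded degree. By Lemma 1(d), $1/(1+\sigma')\in\mathcal S(O(\Lambda))$. Therefore
$$\frac1q=\frac{\sigma}{1+\sigma'}\in\mathcal S(O(\Lambda)),\qquad q=\Big(\frac q{1+\sigma'}\Big)^2\sigma(1+\sigma')\in\mathcal P(O(\Lambda)).$$
A regular scalar function can be written $s/q$ with $q>0$ on $\mathcal D_\rho$, so it lies in $\mathcal S(O(\Lambda))$. If it is positive, then $s/q=(1/q)^2sq\in\mathcal P(O(\Lambda))$.

*Step 4: matrices.* Membership in $\mathcal S$ follows entrywise. A positive definite $T$ factors as $U^\top\operatorname{diag}(\mu_i)U$, with $U$ unit triangular and $\mu_i>0$. The entries of the factors are minors of $T$ divided by leading principal minors. They are thus regular on $\mathcal D_\rho$ and of bounded degree. Step 3 and Lemma 1(b,c) finish the proof. ∎

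### 3.2 Converse of the co-design condition

**Lemma 3.** Let $V$ be a CLF on a compact convex neighborhood $\mathcal X$ of the origin. Then there is an admissible feedback whose degree is bounded in terms of $n,m,d$. For every admissible $\kappa$, there are $\tau>0$ and a regular matrix $F$ with $\|F\|<1$ on $\mathcal X$ such that
$$F(x)\begin{bmatrix}P^{1/2}x\\ w/\tau\end{bmatrix}=\begin{bmatrix}P^{1/2}\big(f(x)+g(x)(\kappa(x)+w)\big)\\ \tau\kappa(x)\end{bmatrix}\quad\text{for all }w\in\mathbb R^m. \tag{7}$$
The degree of $F$ is bounded in terms of $n,m,d,\deg\kappa$. Moreover, $V$ is a CLF on $(1+\rho)\mathcal X$ for some $\rho>0$.

*Proof.* The feedback $\kappa=-(g^\top Pg+\gamma I)^{-1}g^\top Pf$ minimizes $V(f+gu)+\gamma|u|^2$ and vanishes at the origin. By (6), this minimum is at most $(1-c/2)V$ for small $\gamma>0$. So $\kappa$ is admissible.

Now let $\kappa$ be any admissible feedback, with constant $c$, and put $f_\kappa=f+g\kappa$. The numerators of $f_\kappa$ and $\kappa$ vanish at the origin. Hence $f_\kappa=F_0(x)x$ and $\kappa=K_0(x)x$, with $F_0,K_0$ regular and of bounded degree. For $\gamma'>0$, set
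$$F_1(x)=\frac{\gamma'F_0(x)+f_\kappa(x)x^\top P}{\gamma'+V(x)},$$
so that $F_1(x)x=f_\kappa(x)$.

Use the operator norm induced by $\sqrt V$. For $x\ne0$, $F_1$ is a convex combination of $F_0$ and $f_\kappa x^\top P/V$, and the latter has norm at most $\sqrt{1-c}$. The Jacobian $F_0(0)$ obeys the same bound, so $F_0$ has norm less than one near the origin. Away from the origin, the weight of $F_0$ tends to zero uniformly as $\gamma'\to0$. Thus $F_1$ has norm less than one on $\mathcal X$ for small $\gamma'$. For small $\tau$, the required matrix is
$$F=\begin{bmatrix}P^{1/2}F_1P^{-1/2}&\tau P^{1/2}g\\ \tau K_0P^{-1/2}&0\end{bmatrix}.$$
Regularity and $\|F\|<1$ persist on some $(1+\rho)\mathcal X$. There, (7) with $w=0$ gives (6). ∎

The next lemma builds the DAR. The extra rows $G$ will later be used to shape the trigger.

**Lemma 4.** Let $F$ satisfy (7) on $\mathcal D$, and let $\hat F=\left[\begin{smallmatrix}F\\G\end{smallmatrix}\right]$, where $G$ is square or empty. Suppose that $\hat F\in\mathcal S(N)$ and $\beta^2I-\hat F^\top\hat F\in\mathcal P(N)$ for some $\beta\in(0,1)$. Then there is a DAR of size $O(N)$ that admits, for every $\nu>0$, a vertex design with the given $P$ and $\kappa$ and with
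$$\Gamma\ge\Gamma^*-v^\top(I-\hat F^\top\hat F)v-\nu(|e|^2+|\delta|^2), \tag{8}$$
where $v=\big(P^{1/2}x,\ (\kappa(\hat x)-\kappa(x))/\tau\big)$.

*Proof.* Let $H=\left[\begin{smallmatrix}I/2&0\\-\hat F&I/2\end{smallmatrix}\right]$. The symmetric part of $H-\frac{1-\beta}2I$ is
$$\frac1{2\beta}\Big(\operatorname{diag}(\beta^2I-\hat F^\top\hat F,\,0)+\begin{bmatrix}\hat F&-\beta I\end{bmatrix}^\top\begin{bmatrix}\hat F&-\beta I\end{bmatrix}\Big).$$
This matrix and the skew part of $H$ lie in $\mathcal P(O(N))$. By Lemma 1(d), $H$ is the Schur complement of a definite pencil $\mathcal N$ of size $O(N)$.

Partition $\pi=(\pi_1,\pi_2,\pi_3)$ according to the two blocks of $H$ and the internal block. Put $\Omega=\mathcal N+\operatorname{diag}(I/2,I/2,0)$. On $\mathcal D$, the equation $\Omega\pi=(v,0,0)$ has a unique solution, and this solution satisfies $\pi_1=v$ and $\pi_2=\hat Fv$. Split $\pi_2=(y_1,y_2,y_3)$ with $y_1\in\mathbb R^n$ and $y_2\in\mathbb R^m$. Define $L\pi=y_2/\tau$ and consider
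$$x_+=P^{-1/2}y_1,\qquad 0=\big(P^{1/2}x,\ (u-L\pi)/\tau,\ 0,\ 0\big)-\Omega(z)\pi. \tag{9}$$
For $x\in\mathcal D$, (7) forces $L\pi=\kappa(x)$ in any solution, whatever $u$ is. So the algebraic equation has exactly one solution, and $x_+=f+gu$. Thus (9) is a DAR of (1).

Take $K=0$ and $Z=I$. For arbitrary $\zeta$ and $z\in\mathcal Z$, with $v=(P^{1/2}x,L\delta/\tau)$, expansion gives
$$V(\varphi_1)-V(x)+2\pi^\top\varphi_2=\frac{|L\delta|^2}{\tau^2}-|y_2|^2-|y_3|^2-|v-\pi_1|^2-\pi^\top\operatorname{He}\mathcal N(z)\,\pi .$$
Choose $Q_e=\nu I$, $Q_\delta=L^\top L/\tau^2+\nu I$, $Q_x=\nu'I$ and $\pi^\top Q_\pi\pi=|y_2|^2+|y_3|^2+\nu'|\pi|^2$. Then
$$\Psi_z=-|v-\pi_1|^2-\pi^\top\operatorname{He}\mathcal N(z)\,\pi-\nu(|e|^2+|\delta|^2)+\nu'(|x|^2+|\pi|^2).$$
For $\nu'=0$ this form is negative definite, since it vanishes only if $\pi,e,\delta$ and $v$ all vanish. By compactness of $\mathcal Z$, it remains so for small $\nu'>0$.

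In closed loop, $L\delta=\kappa(\hat x)-\kappa(x)$. Also $|L\delta|^2/\tau^2=|v|^2-V(x)$ and $|y_2|^2+|y_3|^2=|\hat Fv|^2-V(x_+)$. Substituting into $\Gamma=Q(\zeta)$ gives (8). ∎

**Theorem 1.** For the plant (1) and a matrix $P>0$, the following are equivalent:

(i) some DAR admits a design with this $P$;

(ii) $V$ is a CLF on $\mathcal D$;

(iii) some DAR admits a vertex design with this $P$.

In that case $V$ is a CLF on $\mathcal D_\rho$ for some $\rho\in(0,1]$. For each such $\rho$ there is a vertex design of size
$$p\le C\log(2/\rho),$$
where $C$ depends only on $n,m,r,d,\bar\ell$.

*Proof.* Clearly (iii) implies (i). Under (i), the feedback (4) is regular and vanishes at the origin. Moreover, (5) gives $\Gamma^*(x,x)\ge\Gamma(x,x)\ge x^\top Q_xx$. This proves (ii).

Under (ii), Lemma 3 provides $\rho$. For any such $\rho$, apply Lemma 3 on $\mathcal D_\rho$. It gives $F$ of bounded degree with $\|F\|<\beta<1$ on $\mathcal D_\rho$. Lemma 2 applies to $F$ and to $\beta^2I-F^\top F$. Lemma 4, with $G$ empty, then gives (iii) and the size bound. ∎

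**Corollary 1.** The ellipsoid $\mathcal E=\{V\le1\}$ is certified by a design on some polytope $\mathcal D\supseteq\mathcal E$ if and only if $V$ is a CLF on $\mathcal E$. A vertex design then exists.

*Proof.* Necessity follows from Theorem 1. Conversely, $V$ is a CLF on some $(1+\rho)\mathcal E$ by Lemma 3. Apply Theorem 1 to a polytope between $\mathcal E$ and $(1+\rho)\mathcal E$. ∎

**Remark 1.** Once the DAR is free, gain scheduling and the asynchronous term $\xi$ certify no additional Lyapunov function. For given $\rho$, the size bound is independent of the decay rate, of $P$ and of the plant coefficients. However, $C$ inherits the very large degree bound of the Positivstellensatz, so Theorem 1 is not a practical algorithm. The constructed $\pi$ has components that are linear in $x$ or depend on $u$, as (2) permits.

### 3.3 Minimal size of the representation

The logarithmic lower bounds rest on the following estimate, which goes back to Newman (1964).

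**Lemma 5.** A nonzero real polynomial $s$ of degree at most $N$ satisfies
$$\int_0^\infty\left|\log\left|\frac{s(-a)}{s(a)}\right|\right|\frac{da}a\le5N.$$

*Proof.* A root at zero contributes nothing. For any other complex root $w$,
$$\left|\log\left|\frac{a+w}{a-w}\right|\right|\le\log\left|\frac{a+|w|}{a-|w|}\right|.$$
The integral of the right-hand side against $da/a$ is $4\sum_{k\ge0}(2k+1)^{-2}<5$. ∎

The next family of plants is built from the polynomial used by Baldi and Slot (2024).

**Theorem 2.** Let $\mathcal D=[-1,1]^2$, $z=x$, $g=0$ and
$$f(x)=(1-\chi(x))x,\qquad\chi=t+(1-x_1^2)(1-x_2^2),\qquad0<t\le\tfrac12.$$
Every $V$ is a CLF on $\mathcal D_{t/6}$. Consider designs with constant gains and arbitrary $P$. As $t\to0$:

(a) their least size is $\Theta(\log(1/t))$;

(b) those with polynomial $\pi^\circ$ have size at least $c\,t^{-1/8}$, for an absolute constant $c>0$.

*Proof.* On $\mathcal D_{t/6}$ we have $-t/2\le1-x_i^2\le1$, so $t/2\le\chi\le3/2$. This proves the first claim. Theorem 1 then gives the upper bound in (a).

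Take a design of size $p$ with constant gains. By scaling and reflection, assume $\operatorname{tr}P=1$ and $P_{12}\ge0$, so that $V(1,1)\ge1$. With $e=\delta=0$, define
$$S_z(x,\pi,y)=V(x)+V(y)-2y^\top P\varphi_1-2\pi^\top Z\varphi_2 .$$
This quadratic form is affine in $z$. It equals $V(y-\varphi_1)+Q(\zeta)-\Psi_z(\zeta)$, so it is positive semidefinite for $z\in\mathcal D$. For $z=x$, its value at $(x,\pi^\circ(x),f(x))$ is $V(x)-V(f(x))=\chi(2-\chi)V(x)$.

Write $x=(1-a,1-b)$, so that $S_x=(1-a-b)S_{(1,1)}+aS_{(0,1)}+bS_{(1,0)}$. Let $\Delta=\det\Omega_L$. Multiplying by $\Delta^2$ gives the polynomial identity
$$\chi\,s_3=s_0+a\,s_1+b\,s_2,\qquad\chi=t+ab(2-a)(2-b), \tag{10}$$
valid on all of $\mathbb R^2$. Here
$$s_0=(1-a-b)|q_0|^2,\quad s_1=|q_1|^2,\quad s_2=|q_2|^2,\quad s_3=(2-\chi)V\Delta^2,$$
and the $q_i$ are polynomial vectors. The $s_i$ have degree at most $N=2p+11$ and are nonnegative for $|a|,|b|\le1/4$. Also $s_3\not\equiv0$.

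(a) Suppose that $p=o(\log(1/t))$ along a sequence $t\to0$. Give $[t^{1/3},t^{1/6}]^2$ the probability measure proportional to $da\,db/(ab)$. For each $s_i\not\equiv0$, Lemma 5 bounds the means of
$$\left|\log\frac{s_i(-a,b)}{s_i(a,b)}\right|,\qquad\left|\log\frac{s_i(a,-b)}{s_i(a,b)}\right|,\qquad\left|\log\frac{s_i(-a,-b)}{s_i(a,-b)}\right|$$
by $30N/\log(1/t)=o(1)$. The square therefore contains a point $(a,b)$ where $s_3>0$ and
$$s_i(\pm a,\pm b)=(1+o(1))\,s_i(a,b)\quad\text{for all }i\text{ and all signs}.$$
Since $t=o(ab)$ and $a,b\to0$, we also have $\chi(\epsilon_1a,\epsilon_2b)=(4+o(1))\epsilon_1\epsilon_2ab$ for $\epsilon_1,\epsilon_2=\pm1$.

Evaluate (10) at the four points $(\epsilon_1a,\epsilon_2b)$ and add the results with weights $\epsilon_1\epsilon_2$. The left side gives $(16+o(1))\,ab\,s_3$. On the right side the leading terms cancel, leaving
$$o(s_0+as_1+bs_2)=o(\chi s_3)=o(ab\,s_3).$$
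This is a contradiction.

(b) This part adapts the Markov-inequality argument of Baldi and Slot, and the exponent is not optimized. If $\pi^\circ$ is polynomial, its degree is at most $p+1$, and (10) holds with $\Delta$ replaced by $1$. The three terms on the right of (10) are then $O(1)$ on $[0,1/4]^2$, and $O(t)$ on its edges $a=0$ and $b=0$. By Markov's inequality, each differentiation on the square or along an edge costs a factor $O(N^2)$.

Differentiating $as_1$ in $a$ gives $|q_1|=O(N)$ on the square and $|q_1(0,0)|=O(N\sqrt t)$. Hence $\partial_bs_1(0,0)=O(N^4\sqrt t)$, and the same bound holds for $\partial_as_2(0,0)$. At the origin, $q_0=O(\sqrt t)$, its first derivatives are $O(N^2\sqrt t)$, and $\partial_a\partial_bq_0=O(N^4)$. So $\partial_a\partial_bs_0(0,0)=O(N^4\sqrt t)$.

On the other hand, $\partial_a\partial_b(\chi s_3)(0,0)\ge6-O(t)$. By (10), $N^4\sqrt t$ is bounded away from zero. ∎

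Thus, even for a polynomial plant, rational nonlinearities can make a constant-gain design exponentially smaller.

### 3.4 The best trigger function

By (5), no certified trigger function exceeds $\Gamma^*$. The next theorem shows that this bound is approached, and at what cost.

**Theorem 3.** Fix $P$ and a feedback $\kappa$ that is admissible on $\mathcal D$. Let $p(\varepsilon)$ be the least size of a design, with scheduled gains allowed, that has this $P$ and $\kappa$ and satisfies
$$\Gamma(x,\hat x)\ge\Gamma^*(x,\hat x)-\varepsilon(|x|^2+|\hat x|^2)\quad\text{on }\mathcal D^2. \tag{11}$$
As $\varepsilon\to0$:

(a) $p(\varepsilon)=O(\log(1/\varepsilon))$, and vertex designs achieve this bound;

(b) if the rational function $\Gamma^*(x,x)$ is negative at some point $x^*\in\mathbb R^n$ where it is regular, then $p(\varepsilon)=\Theta(\log(1/\varepsilon))$.

The implied constants depend on the plant, the domain with its scheduling variables, $P$ and $\kappa$.

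*Proof.* (a) Take $F$ from Lemma 3. Fix $\rho,\gamma\in(0,1)$ such that $F$ is regular and $M=I-F^\top F>\gamma I$ on $\mathcal D_\rho$. Factor $M=U^\top\operatorname{diag}(\mu_i)U$ as in Lemma 2, and fix $\alpha,\alpha'$ with $0<\alpha<\mu_i<\alpha'$ on $\mathcal D_\rho$. By Lemma 2,
$$F,\ U,\ \mu_i\in\mathcal S,\qquad M-\gamma I,\ \ \mu_i-\alpha,\ \ \alpha'-\mu_i\in\mathcal P,$$
with sizes independent of $\varepsilon$.

The Taylor series of $\sqrt a$ at the midpoint of $[\alpha,\alpha']$ converges geometrically on that interval. Subtracting the uniform error from a partial sum gives a polynomial $s$ of degree $O(\log(1/\varepsilon))$ with $0\le a-s(a)^2\le\varepsilon$ there. Horner's rule gives $s(\mu_i)\in\mathcal S$. Lukács' theorem, with $\mu_i$ substituted for $a$, gives $\mu_i-s(\mu_i)^2\in\mathcal P$. Both sizes are $O(\log(1/\varepsilon))$.

Set $G=\sqrt{1-\varepsilon}\,\operatorname{diag}(s(\mu_i))\,U$. Then
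$$(1-\varepsilon\gamma)I-\hat F^\top\hat F=\varepsilon(M-\gamma I)+(1-\varepsilon)U^\top\operatorname{diag}\big(\mu_i-s(\mu_i)^2\big)U .$$
So Lemma 4 applies with $N=O(\log(1/\varepsilon))$, and $I-\hat F^\top\hat F=O(\varepsilon)$ on $\mathcal D$.

In (8), $|v|^2=O(|x|^2+|\hat x|^2)$ uniformly in $\varepsilon$. For the fixed DAR, $|e|^2+|\delta|^2$ is also at most a multiple of $|x|^2+|\hat x|^2$. Choosing $\nu$ small and rescaling $\varepsilon$ by a constant gives (11).

(b) Take any design of size $p$ that satisfies (11). At $\hat x=x$ we have $e=\delta=0$ and $\xi=0$, so
$$\Gamma(x,x)=x^\top Q_xx+\pi^\circ(x)^\top Q_\pi\pi^\circ(x).$$
This rational function is nonnegative wherever it is defined in $\mathbb R^n$. Its degree is at most $2(r+1)p+2$, because the entries of $\Omega_K$ and $\Omega_L$ have degree at most $r+1$.

Let $x(a)=(1-a)x^*/2$, and let $R(a)$ be the value of $\Gamma-\Gamma^*$ at $(x(a),x(a))$. The line passes through the origin, so $R$ is a well-defined rational function, of degree $N\le2(r+1)p+O(1)$. Since $x(1)=0$ and $x(-1)=x^*$, there are $c_0,\gamma>0$, independent of the design, such that
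$$|R(a)|\le\varepsilon,\qquad R(-a)\ge c_0$$
for all but finitely many $a\in[1,1+\gamma]$. Applying Lemma 5 to the numerator and denominator of $R$ gives
$$\log(1+\gamma)\log(c_0/\varepsilon)\le10N.\qquad∎$$

**Remark 2.** Let $\mathcal E\subseteq\mathcal D$, and start from a transmission with $V(x)+\eta\le1$. Both $\eta$ and the triggering test are monotone in $\Gamma$. Hence no design with the same $P$ and $\kappa$ waits longer for the next transmission than the rule based on $\Gamma^*$. Suppose that the test $\eta+\theta\Gamma^*$ of that rule never equals zero on a finite horizon. By induction on time, the designs of Theorem 3 then reproduce its transmission instants on that horizon for small $\varepsilon$. No claim is made that this rule minimizes the total number of events.

**Remark 3.** The hypothesis in (b) cannot be omitted. For a linear plant and linear $\kappa$, one can take $F$ constant and $G=((1-\varepsilon)M)^{1/2}$. Then $p(\varepsilon)$ is bounded.

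## 4. Examples

**Example 1 (feedback of $\pi$ is essential).** The plant studied by Casas et al. is
$$x_{1+}=x_1+0.1x_2,\qquad x_{2+}=0.1x_1+1.2x_2+0.1x_1^3+0.8x_2^3+0.1u,$$
with $\mathcal D=[-\bar x,\bar x]^2$ and $z=x$. For one DAR, they report that the variant with $L=0$ is feasible only up to $\bar x=1.53$. No other DAR can raise this limit by much.

Indeed, let $L=0$ and $x=(0,s)$. The gain $K$ is affine in $s$, so $u=(k_0+k_1s)s$ and $x_+=s\,(0.1,y(s))$, where
$$y(s)=1.2+0.1(k_0+k_1s)+0.8s^2 .$$
Completing the square in $V(x_+)<V(x)$ gives $|y(s)+0.1P_{12}/P_{22}|<1$ for $0<|s|\le\bar x$. The weak inequality holds at $s=0$ by continuity. Therefore
$$1.6\,\bar x^2=y(\bar x)+y(-\bar x)-2y(0)<4 .$$
So $\bar x<\sqrt{2.5}\approx1.581$ for every DAR with these scheduling variables.

In contrast, cancelling the cubic terms and stabilizing the controllable linear part gives a quadratic CLF on every box. By Theorem 1, a vertex design exists for every $\bar x$. Thus the converse theorem fails without the term $L\hat\pi$.

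**Example 2 (a best DAR need not exist).** Let $\mathcal D=[-1,1]^3$, $g=0$ and $f(x)=(0,0,x_1x_2)$. For $X=P^{-1}=\operatorname{diag}(1,9,1)$,
$$V(f(x))=x_1^2x_2^2\le0.9x_1^2+0.1x_2^2\le0.9\,V(x).$$
By Theorem 1, some DAR certifies this $X$. By symmetry, some DAR certifies $\operatorname{diag}(9,1,1)$.

For a fixed DAR the feasible matrices $X$ form a convex set, since the conditions are strict LMIs in the transformed variables. The midpoint $\operatorname{diag}(5,5,1)$ is infeasible: at $x=(1,1,0)$ it gives $V(x)=2/5$ and $V(f(x))=1$. Hence no single DAR certifies both matrices, and the dependence of the DAR on $P$ in Theorem 1 is unavoidable.

## 5. Conclusion

Over all DARs of a rational plant, the co-design condition of Casas et al. certifies exactly the quadratic CLFs in the sense of (6), and its trigger functions approach the exact Lyapunov decrease. Constant gains suffice for both purposes. The size needed is logarithmic in the inverse domain margin and in the inverse trigger error, respectively. The first order is optimal in the worst case for constant gains. The second is optimal, even with scheduled gains, whenever the Lyapunov function increases somewhere outside the domain. It remains open whether scheduled gains can beat the first lower bound, and how to search efficiently for small representations.
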